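# Streaming Log-Determinant Maximization: The Optimal Single-Pass Ratio for log det(I + K_S) under a Cardinality Constraint Is 0.616…

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming summarization with determinantal point processes or Gaussian processes is usually analyzed through submodularity alone. Under a cardinality constraint, this gives ratio $1/2$ in one pass and cannot give more. We determine the optimal ratio for the objective $f(S)=\log\det(I+K_S)$ itself, where $K$ is any positive semidefinite kernel, $|S|\le k$, and items arrive in adversarial order. We give a single-pass algorithm that stores $O_\varepsilon(k\log k)$ items, reads kernel entries only among the items it holds, and attains ratio $\alpha^*-\varepsilon$ in expectation. The constant $\alpha^*=0.616\ldots$ is defined by a differential equation. We prove that no single-pass algorithm with $2^{o(k)}$ bits of memory attains $\alpha^*+\varepsilon$. On streams whose optimum is a vanishing fraction of $k$, the optimal ratio rises to a second constant $\alpha_0\ge 2/3$.

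## 1 Introduction

A summary of a video or other data stream should be small and diverse, and available at any moment. A standard measure of diversity is the log-determinant of a kernel matrix. It appears in MAP inference for determinantal point processes (DPPs) (Kulesza and Taskar 2012; Gong et al. 2014) and as the information gain of a Gaussian process (Srinivas et al. 2010). It is also a standard benchmark for streaming submodular maximization (Badanidiyuru et al. 2014).

Mirzasoleiman, Jegelka, and Krause (2018) set out to compute DPP summaries of videos on the fly. Like most later work, they treated the log-determinant as an arbitrary submodular function. For a cardinality constraint, that approach has reached its limit. Even for monotone functions, one pass with small memory cannot beat $1/2$ (Feldman et al. 2020). The functions in that lower bound are built for the purpose, however, so the motivating question remains open: how much does one pass lose on log-determinants?

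We answer it for $f(S)=\log\det(I+K_S)$ with $K\succeq0$ and $|S|\le k$.

- One pass with $O_\varepsilon(k\log k)$ stored items and access to their kernel entries attains $\alpha^*-\varepsilon$, where $\alpha^*=0.616\ldots$ (Theorem 5). Nothing is assumed about the rank or scale of $K$.
- Attaining $\alpha^*+\varepsilon$ requires $2^{\Omega_\varepsilon(k)}$ bits, even with randomness and unlimited computation (Theorem 7).
- If the optimum is at most $\theta k$, the optimal ratio tends to a constant $\alpha_0\ge2/3$ as $\theta\to0$ (Theorem 8). This exceeds $1-1/e$, the *offline* limit for general monotone submodular functions with polynomially many queries (Nemhauser and Wolsey 1978).

For non-monotone DPP objectives with a known lower bound on the spectrum, we obtain the factor $\alpha^*-\varepsilon$ with an additive term (Corollary 6).

The two bounds meet because of one analytic fact. The hard instances are governed by a scalar differential equation. The algorithm applies the solution of this equation to matrices that need not commute, so it needs the solution to be decreasing in the semidefinite order. We prove this by showing that the solution is the Stieltjes transform of a positive measure.

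## 2 Related Work

Badanidiyuru et al. (2014) obtained $1/2-\varepsilon$ for monotone submodular functions under a cardinality constraint, and we reuse their lazy grid of thresholds. To our knowledge, no better constant was known for $\log\det(I+K_S)$ in one adversarial pass. For non-negative functions and polynomially many queries, the optimal ratio was recently shown to be $4/9$ (arXiv:2612.11684). Richer constraints are treated by Chekuri, Gupta, and Quanrud (2015), by Feldman, Karbasi, and Kazemi (2018), and by Haba et al. (2020). The last paper also notes that the reduction of Mirzasoleiman et al. needs more from its subroutine than an approximation guarantee.

Another line of work approximates the determinant rather than its logarithm. The factors are $e^{k+o(k)}$ offline (Nikolov 2015), $\tilde O(k)^k$ for composable coresets (Indyk et al. 2020), and $(k\log n)^{O(k)}$ in one pass over bounded integer vectors (Woodruff and Yasuda 2022). The last two give no ratio for $f$ when the optimum is $O(k)$, as it is in our hard instances. Hiding useful directions among random ones is an idea from the lower bound of Indyk et al.

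The closest techniques come from online allocation. Devanur and Jain (2012) characterize the optimal ratio for separable concave returns by a differential equation and a triangular instance. Our equation (1) is, after a change of variables, the logarithmic case of theirs. Eghbali, Saunderson, and Fazel (2018) treat fractional online allocation over the semidefinite cone. They restrict the potential to have an order-reversing gradient and optimize it numerically. We show that the exact solution for the logarithm already has this property. We also account exactly for the loss from integrality, and our lower bound rests on memory rather than irrevocable decisions.

Our rounding uses the regularized DPP of Dereziński, Liang, and Mahoney (2020) and an inequality of Anari and Oveis Gharan (2017).

## 3 Problem Statement

Items of a finite set $V$ arrive in an order fixed by an adversary. They have a positive semidefinite kernel $K_{ee'}=\langle v_e,v_{e'}\rangle$. Let
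$$f(S)=\ln\det(I+K_S),\qquad \mathrm{OPT}_j=\max_{|S|\le j}f(S).$$
The function $f$ is monotone and submodular. An algorithm has ratio $\alpha$ if it returns $S$ with $|S|\le k$ and $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}_k$.

Our algorithm reads kernel entries only among the stored items and the arriving item. We count operations in exact real arithmetic. Symmetric eigendecomposition, evaluation of fixed analytic functions and one-dimensional root finding are primitives.

The lower bound allows any randomized algorithm that sees the vectors $v_e$, keeps a bounded number of bits between arrivals, and outputs at most $k$ stream positions.

## 4 Summarization with DPPs

A DPP with kernel $L$ gives a set $S$ probability proportional to $\det L_S$. Suppose $L\succeq\sigma I$ with $0<\sigma\le1$, and put $K=L/\sigma-I$. Then
$$\ln\det L_S=f(S)-|S|\ln(1/\sigma).$$
So the DPP objective equals $f$ when $\sigma=1$. In general it is $f$ minus a price per item, and may be non-monotone.

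We extend $f$ to fractional summaries. For $M\succeq0$ write $f(M)=\ln\det(I+M)$. For $x\in[0,1]^V$ write
$$M(x)=\sum_e x_ev_ev_e^\top,\qquad f(x)=f(M(x)),\qquad |x|=\sum_e x_e .$$
Then $f(\mathbf 1_S)=f(S)$, the function $f(x)$ is concave, and $e^{f(x)}=\sum_T\det K_T\prod_{e\in T}x_e$ is multi-affine.

## 5 Streaming algorithm for log-determinant maximization

For each price $\lambda$ in a grid, the algorithm grows a sparse fractional summary by greedy ascent on a potential. At query time it interpolates between two summaries and rounds the result. All proofs are in the Supplementary Materials.

### 5.1 The potential and the constant

Let $\phi(t)=t-1-\ln t$. This function is convex, non-negative, and decreasing on $(0,1]$. For $1<\beta<2$ consider
$$(1-y)\,y'=y\,(y-\beta/z),\qquad\text{that is,}\qquad \frac{d}{dz}\phi(y(z))+y(z)=\frac\beta z. \tag{1}$$
It has the formal solution $y(z)=\sum_{n\ge0}m_nz^{-n-1}$, where $m_0=\beta-1$ and
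$$(n+\beta-1)\,m_n=\frac{n+1}{2}\sum_{i=0}^{n-1}m_im_{n-1-i}-\sum_{i=1}^{n-1}m_im_{n-i}. \tag{2}$$

**Lemma 1.** *There is an absolute constant $r_0$ such that the $m_n$ are the moments of a positive measure $\nu$ on $[-r_0,r_0]$. Let $R=R_\beta$ be the largest point of its support. Then $0<R\le\beta$, and*
$$y(z)=\int\frac{d\nu(r)}{z-r}$$
*solves (1) on $(R,\infty)$. On this interval $0<y(z)<\min\{1,\beta/z\}$, and $y(z)\to1$ as $z\downarrow R$.*

**Lemma 2.** *There is $\beta^*\in(1.621,1.623)$ for which $R>1$ and*
$$\phi(y(z))\le\beta^*\phi(1/z)\quad\text{for all }z>R, \tag{3}$$
*with equality at some $a^*>R$. At that point $y(a^*)=\beta^*/(a^*)^2$.*

Put $\alpha^*=1/\beta^*$, so that $0.616<\alpha^*<0.617$. Theorems 5 and 7 hold for any $\beta^*$ as in Lemma 2, so this value is unique.

### 5.2 A filter for a fixed price

Fix $\varepsilon\in(0,1/2]$ and a $\beta$ with $R>1$. As $z\downarrow R$, we have $zy(z)\to R>(R-1)/\ln R$. So we can fix $a_0>R$ with
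$$a_0\,y(a_0)\ge(a_0-1)/\ln a_0. \tag{4}$$
Put $C=(1+r_0)/\big((\beta-1)(1-R/a_0)\big)$. For a price $\lambda>0$, define
$$\delta=e^\lambda-1,\qquad a=\max\{a_0,e^\lambda\},\qquad \varepsilon_\lambda=\varepsilon\max\{1,\lambda\},$$
$$\Psi(M)=\int\ln\det\Big(I+\frac{a}{a-r}M\Big)d\nu(r),\qquad \Phi(x)=\Psi(M(x))-\beta\delta|x|.$$
The filter charges $\delta$ rather than $\lambda$ per unit of weight. The difference will pay for rounding. The gradient of $\Psi$ is
$$\nabla\Psi(M)=\int\big((1-r/a)I+M\big)^{-1}d\nu(r)=a\,y\big(a(I+M)\big). \tag{5}$$
Since $\nu$ is positive, the gradient decreases in the semidefinite order as $M$ grows.

> **Algorithm 1: Filter$(\lambda)$**
>
> Start with $x=0$. When item $e$ arrives:
> 1. Compute $H=v_e^\top\nabla\Psi(M(x))\,v_e$.
> 2. If $H>\beta\delta e^{\varepsilon_\lambda}$ and fewer than $\lceil 8Ck/\varepsilon^3\rceil$ items are stored, store $e$ and choose $x_e\in[0,1]$ to maximize $\Phi$.
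> 3. Otherwise discard $e$.

These computations take place in the span of $v_e$ and the stored vectors, so their kernel entries suffice.

**Lemma 3.** *Suppose $\beta=\beta^*$ or $\lambda\le\ln a_0$. At any time, every set $O$ of items seen so far with $f(O)\le\lambda k/\varepsilon$ satisfies*
$$f(x)-\delta|x|\ \ge\ \frac{1-\varepsilon}{\beta}f(O)-\lambda|O|.$$

### 5.3 From prices to a cardinality constraint

Let $\mathrm{kl}(p\|q)$ be the relative entropy between Bernoulli distributions. Define
$$\pi_e(x)=x_e+x_e(1-x_e)\,\partial_ef(x),\qquad F(x)=f(x)+\sum_e\mathrm{kl}(\pi_e(x)\|x_e).$$
The Gibbs variational inequality gives $\mathrm{kl}(p\|q)\ge\lambda p-\ln(1+\delta q)\ge\lambda p-\delta q$. Hence, for every price $\lambda$,
$$F(x)\ge f(x)-\delta|x|+\lambda|\pi(x)|. \tag{6}$$

**Lemma 4.** *Let $j\ge1$ be an integer with $|\pi(x)|\le j$.*

*(a) Some $S\subseteq\operatorname{supp}x$ with $|S|\le j$ has $f(S)\ge F(x)$.*

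*(b) One can sample in polynomial time a set $S\subseteq\operatorname{supp}x$ with $|S|\le j$ and $\mathbb Ef(S)\ge F(x)-\mathrm{OPT}_j/\sqrt j$.*

> **Algorithm 2: Spectral Sieve**
>
> *When item $e$ arrives:*
> 1. Update $f_{\max}$, the largest singleton value seen.
> 2. Keep one filter for each power $\lambda$ of $1+\varepsilon$ in $[\varepsilon f_{\max}/k,\ f_{\max})$, creating and deleting filters as needed.
> 3. Pass $e$ to every filter.
>
> *When a summary of size at most $j\le k$ is requested:*
> 1. Let $\mathcal X$ consist of $0$ and the vectors held by the filters.
> 2. Make every $x'\in\mathcal X$ with $|\pi(x')|\le j$ a candidate.
> 3. For all $x,x'\in\mathcal X$ with $|\pi(x)|>j\ge|\pi(x')|$, add as a candidate a point of the segment $[x,x']$ where $|\pi|=j$.
> 4. Take the candidate with the largest $F$. If $j\le\varepsilon^{-2}$, search its support exhaustively. Otherwise apply Lemma 4(b).

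**Theorem 5.** *Let $K$ be any positive semidefinite kernel and let $\beta=\beta^*$. Spectral Sieve makes one pass and stores $O(k\varepsilon^{-4}\log(k/\varepsilon))$ items. At any time and for any $j\le k$, it returns $S$ with $|S|\le j$ and*
$$\mathbb Ef(S)\ge(\alpha^*-4\varepsilon)\,\mathrm{OPT}_j,$$
*where $\mathrm{OPT}_j$ refers to the items seen so far. For fixed $\varepsilon$, each update and query takes $\mathrm{poly}(k)$ operations.*

Only the final rounding is random. With exhaustive search for every $j$, the guarantee is deterministic.

Querying every $j\le k$ and returning the best answer for $\ln\det L_S$, or the empty set if that is better, gives the following.

**Corollary 6.** *Let $L\succeq\sigma I$ for a known $\sigma\in(0,1]$, and let $\alpha=\alpha^*-4\varepsilon$. One pass with the same memory yields $S$ with $|S|\le k$ such that, for all $O$ with $|O|\le k$,*
$$\mathbb E\ln\det L_S\ge\alpha\ln\det L_O-(1-\alpha)\,|O|\ln(1/\sigma).$$

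## 6 A matching lower bound

The hard stream proceeds in rounds. Each round presents many identically distributed batches of random vectors. One batch is secretly planted, and all later vectors are orthogonal to it. This makes the planted batch valuable, but only after it has passed.

**Theorem 7.** *For every $\varepsilon>0$ there are $c>0$ and infinitely many $k$ with the following property. For every integer $N$ with $k^2\le N\le2^{ck}$, there is a distribution on streams of $Nk$ vectors on which every single-pass algorithm with at most $cN$ bits of memory has*
$$\mathbb E\big[f(S)/\mathrm{OPT}_k\big]\le\alpha^*+\varepsilon.$$
*The vectors have dimension $O_\varepsilon(k)$ and entries of $O(\log k)$ bits.*

Since the vectors have short descriptions, the theorem also covers algorithms that store $\mathrm{poly}(k)$ whole items. Spectral Sieve is one of these, because a filter's weights are determined by its list of stored items.

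**Sublinear information gain.** For common kernels on compact domains, such as a fixed Gaussian kernel, $\mathrm{OPT}_k=o(k)$ (Srinivas et al. 2010). The same method settles this regime. Define
$$\beta_0=\inf\{\beta\in(1,2):R_\beta>1\},\qquad\alpha_0=1/\beta_0.$$

**Theorem 8.** *We have $\alpha_0\ge2/3$. For every $\varepsilon>0$ there is $\theta>0$ such that one pass with $O_\varepsilon(k\log 2k)$ stored items attains ratio $\alpha_0-\varepsilon$ whenever $\mathrm{OPT}_k\le\theta k$. Conversely, for every fixed $\theta>0$, Theorem 7 holds with $\alpha_0$ in place of $\alpha^*$ on streams with $\mathrm{OPT}_k\le\theta k$, with constants that may also depend on $\theta$.*

## 7 Conclusion

Under a cardinality constraint, $\log\det(I+K_S)$ is strictly easier to maximize in one pass than a general monotone submodular function. Its optimal ratio is $0.616\ldots$. Near-linear memory comes arbitrarily close to this ratio, and subexponential memory does not improve it. We have not determined the corresponding constants for the matchoid and knapsack constraints that Mirzasoleiman et al. use for personalization.

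# Supplementary Materials

## A Analysis of the differential equation

### Proof of Lemma 1

*Convergence.* By (2) and $0<m_0<1$, the series $\sum_{n\ge1}|m_n|u^n$ is majorized by the solution of $p=u(1+p)^2+p^2$ with $p(0)=0$. This solution is analytic near $0$ and does not depend on $\beta$. So the series for $y$ converges for $|z|>r_0$, with $r_0$ absolute, and solves (1) there.

The coefficients are real, $m_0>0$, and $|\operatorname{Im}z^{-n-1}|\le(n+1)|z|^{-n}|\operatorname{Im}z^{-1}|$. Hence $\operatorname{Im}y(z)<0$ whenever $\operatorname{Im}z>0$ and $|z|$ is large.

*Continuation.* Let $t\ge0$ be least such that $y$ continues analytically to the half-plane $\{\operatorname{Im}z>t\}$ with $\operatorname{Im}y<0$. Suppose $t>0$, and take $z_0$ with $\operatorname{Im}z_0=t$.

First, $y(z)$ does not tend to $1$ as $z\to z_0$ within the half-plane. If it did, (1) would give
$$\big((1-y)^2\big)'=2y(\beta/z-y)\to\omega:=2(\beta/z_0-1),$$
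and so $(1-y)^2=(\omega+o(1))(z-z_0)$. Since $\operatorname{Im}\omega<0$, this expression crosses the positive real axis as $z$ runs over a small open half-circle above $z_0$. At the crossing $y$ is real, a contradiction.

So there are points $z_n\to z_0$ in the half-plane for which $\rho_n=|1-y(z_n)|$ is bounded away from $0$. For $z$ near $z_0$ and $|y-y(z_n)|\le\rho_n/2$, the function $y(y-\beta/z)/(1-y)$ is holomorphic and $O(\rho_n)$. Cauchy's existence theorem then solves (1) on discs around $z_n$ whose radii are bounded below. Thus $y$ continues analytically across $z_0$.

We have $y(z_0)\ne0$ by uniqueness, since $y\equiv0$ solves (1). We have $y(z_0)\ne1$ by (1), since $z_0\ne\beta$. If $y(z_0)$ were real, then
$$\operatorname{Im}y'(z_0)=-\frac{\beta\,y(z_0)}{1-y(z_0)}\operatorname{Im}\frac1{z_0}\ne0.$$
Then $\operatorname{Im}y$ would change sign along the line $\operatorname{Im}z=t$, where it is at most $0$ by continuity. So $\operatorname{Im}y(z_0)<0$.

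This holds at every point of the line. Using the series for large $|z|$ and compactness for the rest of the line, we can decrease $t$. This contradiction shows that $t=0$.

*The measure.* The function $y$ maps the upper half-plane to the lower one, and $zy(z)\to m_0$ at infinity. By Nevanlinna's representation theorem, $y(z)=\int d\nu(r)/(z-r)$ for a positive measure $\nu$ of mass $m_0$. By Stieltjes inversion, $\nu$ vanishes on every open interval across which $y$ continues analytically with real values. So $\nu$ is supported in $[-r_0,r_0]$ and has moments $m_n$. Since $m_1=m_0^2/\beta>0$, we get $R>0$.

On $(R,\infty)$ we have $y>0$ and $y'<0$. If $y(z)=1$ there, (1) forces $z=\beta$. Differentiating (1) at that point gives $y'^2+y'+1/\beta=0$, which has no real root. So $y<1$, and (1) then gives $y<\beta/z$.

If $y(R+)<1$, equation (1) would be regular at $R$, and $y$ would continue across $R$ with real values. This is impossible because $R$ is in the support. So $y(R+)=1$, and hence $R\le\beta$. ∎

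### Proof of Lemma 2

For even $n$ and $z>R$,
$$y(z)-\sum_{i<n}\frac{m_i}{z^{i+1}}=\frac1{z^n}\int\frac{r^n\,d\nu(r)}{z-r}\ \in\ \Big[0,\ \frac{m_n}{z^n(z-R)}\Big]. \tag{7}$$
Recurrence (2) gives the following values, to within $10^{-5}$.

| $\beta$ | $m_0$ | $m_1$ | $m_2$ | $m_3$ | $m_4$ | $m_5$ | $m_6$ | $m_7$ | $m_8$ |
|---|---|---|---|---|---|---|---|---|---|
| 1.621 | .621 | .23790 | .14751 | .11307 | .09759 | .09082 | .08900 | .09055 | .09479 |
| 1.623 | .623 | .23914 | .14860 | .11416 | .09877 | .09214 | .09051 | .09231 | |
| 1.5 | .5 | .16667 | .08889 | .05820 | .04273 | .03373 | | | |

Let $\beta\in[1.621,1.623]$. On this interval $m_0,m_1,m_2,m_3$ exceed $0.62$, $0.23$, $0.14$ and $0.1$, respectively. If $R\le1$, then (7) would give $y(1+)>1$. So $R>1$.

Put $W_\beta(z)=\phi(y(z))-\beta\phi(1/z)$. Then $W_\beta(R+)<0$ and $W_\beta(z)\to-\infty$ as $z\to\infty$. By (1), $W_\beta'(z)=\beta/z^2-y(z)$.

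Suppose $\sup W_\beta\ge0$. Then the supremum is attained at some $z=1/u$ with $y(z)=\beta u^2<1$, and it equals
$$\chi(u)=\beta(u^2-u)+\beta-1-\ln\beta-(2-\beta)\ln u.$$
The function $\chi$ is convex, $\chi(\beta^{-1/2})=-\beta\phi(\beta^{-1/2})<0$, and $\chi(0.55)<-0.03$. Hence $u<0.55$. Also $\beta u^2\ge m_0u$ by (7), so $u>1/3$. Thus a non-negative supremum is attained in $(1.8,3)$.

Let $\Delta(\beta)=\max_{1.8\le z\le3}W_\beta(z)$. The moments depend continuously on $\beta$, and all the measures are supported in $[-r_0,1.623]$. So $\nu$ is weakly continuous in $\beta$, and $\Delta$ is continuous.

*For $\beta=1.621$*, (7) with $n=8$ and $R\le\beta$ gives $y(2)<0.402$. Then $\phi(y(2))>0.3133$, while $\beta\phi(1/2)<0.3131$. So $\Delta(1.621)>0$.

*For $\beta=1.623$*, suppose $\Delta(\beta)\ge0$ and take $u$ as above. Since $\chi(0.493)<-0.0003$, we have $u<0.493$. By (7), $\sum_{i\le7}m_iu^i-\beta u\le0$. But this polynomial is decreasing on $[0,1/2]$ and exceeds $0.0009$ at $0.493$, a contradiction. So $\Delta(1.623)<0$.

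Let $\beta^*$ be a zero of $\Delta$. Then $\sup W_{\beta^*}\ge0$, so the supremum is attained in $(1.8,3)$ and equals $0$. Any maximizer serves as $a^*$. ∎

## B Analysis of Spectral Sieve

The following dual bound takes rank into account.

**Lemma 9.** *Let $X\succeq0$ have rank at most $j$, and let $0\prec Y\preceq y_0I$ with $y_0\le1$. Then*
$$f(X)\le\operatorname{tr}(YX)+j\,\phi(y_0)+\operatorname{tr}\big(\phi(Y)-\phi(y_0)I\big).$$

*Proof.* Let $Y'$ be the compression of $Y$ to the range of $X$. On that range, apply $\ln\det A\le\operatorname{tr}(A-I)$ to $A=Y'^{1/2}(I+X)Y'^{1/2}$. This gives $f(X)\le\operatorname{tr}(YX)+\operatorname{tr}\phi(Y')$.

By interlacing, the $i$-th smallest eigenvalue of $Y'$ lies between the $i$-th smallest eigenvalue of $Y$ and $y_0$. The claim follows because $\phi-\phi(y_0)$ is decreasing and non-negative on $(0,y_0]$, and $\phi(y_0)\ge0$. ∎

### Proof of Lemma 3

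Write $M=M(x)$ and $Z=a(I+M)$. Integrate (1) from $a$ to each eigenvalue of $Z$ and sum. The result is
$$\operatorname{tr}\big(\phi(y(Z))-\phi(y(a))I\big)+\Psi(M)=\beta f(x). \tag{8}$$
Let $\gamma_e\ge0$ be the increase of $\Phi$ when $e$ arrives. The trace in (8) is non-negative, so
$$\beta\big(f(x)-\delta|x|\big)\ge\Phi(x)=\sum_e\gamma_e\ge0. \tag{9}$$
In particular the lemma holds if $\lambda|O|>f(O)$. Assume from now on that $\lambda|O|\le f(O)$.

*Each stored item has a large gain.* Let $M^-$ be the matrix just before $e$ is stored, and put $\ell_r=v_e^\top((1-r/a)I+M^-)^{-1}v_e$. Then $H=\int\ell_r\,d\nu(r)$. On the support of $\nu$ we have $1-R/a_0\le1-r/a\le1+r_0$, so $\ell_r\le CH$. By concavity of the logarithm, setting $x_e=t$ raises $\Psi$ by
$$\int\ln(1+t\ell_r)\,d\nu(r)\ge\frac1C\ln(1+tCH).$$
Take $u=\varepsilon\min\{1,\lambda\}/2$ and $t=u/(C\beta\delta)\le1$. Since $s\mapsto\ln(1+ue^s)$ is convex,
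$$C\gamma_e\ge\ln(1+ue^{\varepsilon_\lambda})-u\ge\ln(1+u)-u+\frac{\varepsilon_\lambda u}{1+u}\ge\frac{u(\varepsilon_\lambda-u)}2\ge\frac{\varepsilon^2\lambda}8.$$
If the filter is full, it follows that $\Phi(x)\ge\lambda k/\varepsilon\ge f(O)$, and (9) proves the lemma. Assume it is not full.

*The current gradient is small on every item.* Let $H_e=v_e^\top\nabla\Psi(M)v_e$. By (5), this quantity never increases over time. There are three cases.

- If $e$ was discarded, then $H_e\le\beta\delta e^{\varepsilon_\lambda}$.
- If $e$ was stored with $x_e<1$, then $H_e\le\beta\delta$ by the optimality of $x_e$.
- If $x_e=1$, then $H_e\le\beta\delta+\gamma_e$ by concavity of $\Phi$.

In every case,
$$e^{-\varepsilon_\lambda}H_e\le\beta\delta+\gamma_e. \tag{10}$$

*The dual solution.* We claim that some $c$ with $1\le c\le\min\{a,1/y(a)\}$ satisfies
$$\beta\delta c/a+\phi(c\,y(a))\le\beta\lambda. \tag{11}$$
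If $\lambda\le\ln a_0$, take $c=1/y(a_0)$. The claim follows from (4), since $1\le\delta/\lambda\le(a_0-1)/\ln a_0$. Otherwise $a=e^\lambda$ and $\beta=\beta^*$, and we take $c=1$. By (3), the left side of (11) is at most $\beta(1-1/a)+\beta\phi(1/a)=\beta\lambda$.

Apply Lemma 9 with $X=e^{-\varepsilon_\lambda}M(\mathbf 1_O)$, $Y=c\,y(Z)$ and $y_0=c\,y(a)$. By (5), (10) and $c\le a$,
$$\operatorname{tr}(YX)\le(\beta\delta c/a)|O|+\Phi(x).$$
For $0<t\le y(a)$, we have $\phi(ct)-\phi(c\,y(a))\le\phi(t)-\phi(y(a))$ because $c\ge1$. So (8) bounds the last term of Lemma 9 by $\beta f(x)-\Psi(M)$. Together with (11), this gives
$$f(X)\le\beta\lambda|O|+\beta\big(f(x)-\delta|x|\big).$$

If $\lambda\le1$, then $f(X)\ge e^{-\varepsilon}f(O)$ by concavity. If $\lambda>1$, then $f(X)\ge f(O)-\varepsilon\lambda|O|$, because $X$ has rank at most $|O|$. In both cases $f(X)\ge(1-\varepsilon)f(O)$. ∎

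### Proof of Lemma 4

Restrict the ground set to $\operatorname{supp}x$ and write $\pi=\pi(x)$.

**(a)** We use the following inequality of Anari and Oveis Gharan (2017). Let $p(u)=\sum_Tp_Tu^T$ and $q(w)=\sum_Tq_Tw^T$ be multi-affine real stable polynomials with non-negative coefficients. Then, for every vector $\xi$ with entries in $[0,1]$,
$$\sum_Tp_Tq_T\ge\prod_e\xi_e^{\xi_e}(1-\xi_e)^{1-\xi_e}\cdot\inf_{u>0}\frac{p(u)}{u^\xi}\cdot\inf_{w>0}\frac{q(w)}{w^\xi}. \tag{12}$$

Take $\xi_e=x_e\partial_ef(x)\in[0,1)$. Then
$$\pi_e-\xi_e=x_e(1-\xi_e),\qquad1-\pi_e=(1-x_e)(1-\xi_e).$$
By the Schur–Horn theorem, there is a matrix $0\preceq Q\preceq I$ with diagonal $\pi$ and rank $\lceil|\pi|\rceil\le j$. Draw $S$ from the DPP with marginal kernel $Q$. Then $|S|\le j$ and $\Pr[T\subseteq S]=\det Q_T$, so
$$\mathbb E\,e^{f(S)}=\sum_T\det K_T\det Q_T.$$

Apply (12) with $p_T=\det K_T$ and $q_T=\det Q_T$. Both polynomials are real stable, because $K$ and $Q$ are positive semidefinite.

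The function $\ln(p(u)/u^\xi)$ is convex in $\ln u$ and stationary at $u=x$. So the first infimum is $e^{f(x)}/x^\xi$. By Jensen's inequality,
$$q(w)=\mathbb E\prod_{e\in S}(1+w_e)\ge\prod_e(1+w_e)^{\pi_e}.$$
So the second infimum is at least $\prod_e\pi_e^{\pi_e}\xi_e^{-\xi_e}(\pi_e-\xi_e)^{-(\pi_e-\xi_e)}$. Therefore
$$\ln\mathbb Ee^{f(S)}\ge f(x)+\sum_e\Big[(1-\xi_e)\ln(1-\xi_e)-\xi_e\ln x_e+\pi_e\ln\pi_e-(\pi_e-\xi_e)\ln(\pi_e-\xi_e)\Big].$$
By the two identities above, the bracket equals $\pi_e\ln(\pi_e/x_e)+(1-\pi_e)\ln(1-\xi_e)=\mathrm{kl}(\pi_e\|x_e)$. So some outcome has $f(S)\ge F(x)$.

**(b)** Draw $S$ with probability
$$\mu(S)=e^{f(S)-f(x)}\prod_{e\in S}x_e\prod_{e\notin S}(1-x_e).$$
Since $e^{f(x)}$ is multi-affine, $\mu$ is a probability distribution with marginals $\pi$. It is the DPP with a diagonally rescaled kernel $I+K$, conditioned to contain the items with $x_e=1$. So it can be sampled in polynomial time, and $|S|$ is distributed as a sum of independent Bernoulli variables (Kulesza and Taskar 2012). In particular, $\mathbb E(|S|-j)_+\le\sqrt j$.

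The difference $\mathbb Ef(S)-f(x)$ is the relative entropy of $\mu$ with respect to the product distribution with marginals $x$. By subadditivity of entropy, $\mathbb Ef(S)\ge F(x)$.

While more than $j$ items remain, delete the one whose removal costs least. By submodularity, the value per item never decreases. The total loss is thus at most $(|S|-j)_+\mathrm{OPT}_j/j$. Taking expectations proves the claim. ∎

### Proof of Theorem 5

There are $O(\varepsilon^{-1}\log(k/\varepsilon))$ filters, each with $O(k/\varepsilon^3)$ items. This gives the memory and time bounds.

Starting a filter late changes nothing. While $f_{\max}\le\lambda$, every item has $\|v_e\|^2\le\delta$. An empty filter would then find $H=a\,y(a)\|v_e\|^2\le\beta\delta$ and discard the item.

Write $\mathrm{OPT}=\mathrm{OPT}_j$, and assume it is positive. Note that $f_{\max}\le\mathrm{OPT}\le jf_{\max}$. Let $\lambda_0<\dots<\lambda_p$ be consecutive powers of $1+\varepsilon$, where $\lambda_0$ is the first that is at least $\varepsilon\mathrm{OPT}/j$ and $\lambda_p$ is the first that is at least $\mathrm{OPT}/j$.

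For $i<p$ the filter with price $\lambda_i$ is present. Let $x^i$ be its vector, and put $x^p=0$. With $A=(1-\varepsilon)\mathrm{OPT}/\beta$ and $\delta_i=e^{\lambda_i}-1$,
$$f(x^i)-\delta_i|x^i|\ge A-\lambda_ij\qquad(0\le i\le p).$$
For $i<p$ this is Lemma 3. For $i=p$ the right side is negative.

If $|\pi(x^0)|\le j$, then $x^0$ is a candidate, and $F(x^0)\ge f(x^0)\ge A-2\varepsilon\mathrm{OPT}$.

Otherwise $|\pi(x^i)|>j\ge|\pi(x^{i+1})|$ for some $i<p$. Let $x$ be the candidate on that segment. Concavity and $\delta_i\le\delta_{i+1}$ give $f(x)-\delta_i|x|\ge A-\lambda_{i+1}j$. By (6),
$$F(x)\ge A-(\lambda_{i+1}-\lambda_i)j\ge A-\varepsilon\mathrm{OPT}.$$

So the chosen candidate has $F\ge(1/\beta-3\varepsilon)\mathrm{OPT}$. By Lemma 4, rounding loses at most $\varepsilon\mathrm{OPT}$. ∎

## C Analysis of the lower bound

Both lower bounds come from one construction.

**Lemma 10.** *Let $1<\beta<2$ and $a>R_\beta$. There is a constant $P>0$ such that the following holds for every integer $q\ge1$. Define*
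$$\tau=\frac{\beta-a\,y(a)}q,\qquad\delta=\frac{a\tau}\beta,\qquad\lambda=\ln(1+\delta),$$
$$V_0=P+q\lambda,\qquad V_1=\beta P+\phi(y(a))+q\tau.$$
*Then Theorem 7 holds with $V_0/V_1$ in place of $\alpha^*$, on streams with $\mathrm{OPT}_k\le2(V_0+V_1)k/q$. Its constants may depend on $\beta$, $a$ and $q$.*

*Proof.* **Step 1: a distribution of levels.** Let $Z\ge a$ be a real random variable with tail
$$D(z)=\Pr[Z\ge z]=\exp\Big(-\int_a^z\frac{y(s)}{1-y(s)}\,ds\Big).$$
We have $D(z)=\Theta(z^{1-\beta})$, so all expectations below are finite. By (1), $(yD)'=(\beta/z)D'$. Integrating gives
$$\mathbb E[\beta/Z\mid Z\ge z]=y(z). \tag{13}$$
Using $-(1-y)D'=yD$ and then (13) twice,
$$\mathbb E[1-y(Z)]=\int_a^\infty yD\,dz=\beta\,\mathbb E[1-a/Z]=\beta-a\,y(a)=q\tau. \tag{14}$$
Put $P=\mathbb E\,\phi(a/Z)$. By (1) and (14),
$$\mathbb E\,\phi(y(Z))=\phi(y(a))+\int_a^\infty(\beta/z-y)D\,dz=\phi(y(a))+\beta P.$$
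Adding (14) gives
$$\mathbb E\ln(1/y(Z))=V_1. \tag{15}$$

**Step 2: the stream.** Fix a small tolerance $\xi>0$. We choose, in this order, a large cutoff $\zeta$, a small rational $\eta>0$, a large number of rounds $T$, and a small $c>0$. Then $d\to\infty$ along integers for which all dimensions below are integral. The budget is $k=Tqd$.

Define $z_\ell$ by $D(z_\ell)=(1-\eta)^\ell$, and let $\Lambda$ be the last index with $z_\Lambda\le\zeta$. Put
$$y_\ell=y(z_\ell),\qquad d_\ell=(1-\eta)^\ell d,\qquad h_\ell=\eta d_\ell.$$
Fix vectors $u_1,\dots,u_{qd}\in\bigoplus_{\ell<\Lambda}\mathbb R^{h_\ell}$ of norm at most $1$ with
$$\sum_iu_iu_i^\top=\bigoplus_{\ell<\Lambda}\frac{1-y_\ell}\tau I_{h_\ell}. \tag{16}$$
Such vectors exist. The right side has order at most $qd$, so it equals $AA^\top$ for a matrix $A$ with $qd$ columns. Its trace is at most $qd$ by (14), since $y$ is decreasing. By the Schur–Horn theorem, multiplying $A$ on the right by a suitable orthogonal matrix makes the column norms equal. Write $u_{i,\ell}$ for the $\ell$-th block of $u_i$.

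The ambient space is an orthogonal sum of copies of $\mathbb R^d$, indexed by $s=2-\Lambda,\dots,T$. Copy $s$ will contain a chain of subspaces
$$\mathbb R^d=U_0^s\supset U_1^s\supset\dots\supset U_\Lambda^s,\qquad\dim U_\ell^s=d_\ell.$$
Round $t\in\{1,\dots,T\}$ uses the mutually orthogonal spaces $U_\ell^{t-\ell}$ for $\ell<\Lambda$.

To draw a *batch* in round $t$, take independent matrices $G_\ell$ for $\ell<\Lambda$. The matrix $G_\ell$ has $h_\ell$ independent centered Gaussian columns with covariance $\Pi_\ell/d_\ell$, where $\Pi_\ell$ projects onto $U_\ell^{t-\ell}$. The batch consists of the $qd$ vectors
$$v_i=\sum_{\ell<\Lambda}\sqrt{\tau/y_\ell}\;G_\ell u_{i,\ell}.$$
By (16),
$$\sum_iv_iv_i^\top=\sum_{\ell<\Lambda}\frac{1-y_\ell}{y_\ell}\,G_\ell G_\ell^\top. \tag{17}$$

Round $t$ presents $N$ independent batches. One of them, with a uniformly random index $J_t$, is *planted*, and the others are *decoys*. After the round, $U_{\ell+1}^{t-\ell}$ is defined as the orthogonal complement in $U_\ell^{t-\ell}$ of the range of the planted $G_\ell$. Steps of a chain that would fall outside rounds $1,\dots,T$ follow any fixed rule. The stream has $Nk$ items, of which $k$ are planted.

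**Step 3: the planted items.** The planted matrices $G_\ell$, over all rounds, have mutually orthogonal ranges. With probability $1-o(1)$, all their singular values lie in $[1-2\sqrt\eta,\,1+2\sqrt\eta]$ (Davidson and Szarek 2001). By (17), the planted set then has value
$$\big(1\pm O(\sqrt\eta)\big)\,T\sum_{\ell<\Lambda}h_\ell\ln(1/y_\ell).$$
The sum divided by $d$ is a Riemann sum for $\mathbb E[\ln(1/y(Z));\,Z\le\zeta]$. By (15), for large $\zeta$ and small $\eta$ the planted value lies within $(V_1\pm\xi)Td$.

**Step 4: the decoys.** Condition on the indices $J_t$ and the planted batches. This fixes the chains and leaves the decoy batches independent.

Define a matrix $Y$ as follows. On $U_\ell^s\ominus U_{\ell+1}^s$ it is the scalar $\mathbb E[a/Z\mid z_\ell\le Z<z_{\ell+1}]$. On $U_\Lambda^s$ it is the scalar $\mathbb E[a/Z\mid Z\ge z_\Lambda]$. The dimension of each of these spaces is $d$ times the probability of the corresponding event. We have $0\prec Y\preceq I$, and Jensen's inequality gives
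$$\operatorname{tr}\phi(Y)\le(T+\Lambda)\,dP.$$

By (13), $\operatorname{tr}(Y\Pi_\ell)/d_\ell=a\,y_\ell/\beta$. So if the decoy $e$ is the $i$-th vector of its batch, its covariance $\Sigma_e=\mathbb E\,v_ev_e^\top$ satisfies
$$\operatorname{tr}(Y\Sigma_e)=\sum_\ell\frac\tau{y_\ell}\,\|u_{i,\ell}\|^2\,\frac{a\,y_\ell}\beta\le\delta. \tag{18}$$
By (17), the covariances in one batch sum to a matrix of norm at most $\kappa:=\eta/y(\zeta)$.

Fix a set $S$ of at most $k$ decoy positions. Let $B$ be its part in one batch, and put $\Sigma_B=\sum_{e\in B}\Sigma_e$. For any fixed $A\succeq I$,
$$\begin{aligned}
\mathbb E\ln\det\Big(A+\sum_{e\in B}v_ev_e^\top\Big)
&\le\ln\det A+\sum_{e\in B}\mathbb E\ln\big(1+v_e^\top A^{-1}v_e\big)\\
&\le\ln\det A+\frac{\operatorname{tr}(A^{-1}\Sigma_B)}{1+\delta}+|B|\Big(\lambda-\frac\delta{1+\delta}\Big)\\
&\le\ln\det\Big(A+\frac{e^\kappa\,\Sigma_B}{1+\delta}\Big)+|B|\Big(\lambda-\frac\delta{1+\delta}\Big).
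\end{aligned}$$
The first line is Hadamard's inequality. The second uses the tangent to $\ln(1+t)$ at $t=\delta$. The third applies $t\le\ln(1+e^\kappa t)$, valid for $0\le t\le\kappa$, to the eigenvalues of $A^{-1}\Sigma_B/(1+\delta)$.

Since the batches are independent, we can use this inequality to replace them one at a time by deterministic matrices. Lemma 9 with $y_0=1$, together with (18) and $\delta/(1+\delta)\le\lambda$, then gives
$$\mathbb Ef(S)\le\operatorname{tr}\phi(Y)+|S|\Big(\lambda+\frac{(e^\kappa-1)\,\delta}{1+\delta}\Big)\le(T+\Lambda)\,dP+e^\kappa\lambda k.$$
For small $\eta$ and large $T$, this is at most $(V_0+\xi)Td$.

Next we make the bound uniform over $S$. The map $t\mapsto\ln(1+t^2)$ is $1$-Lipschitz. So $f(S)$ is $\sqrt k$-Lipschitz, in Frobenius norm, as a function of the matrix with columns $v_e$ for $e\in S$. By (17), that matrix is a linear function of the underlying standard Gaussians, with operator norm at most $(y(\zeta)d_\Lambda)^{-1/2}$. The combined Lipschitz constant is $O(1)$ as $d\to\infty$. Gaussian concentration gives
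$$\Pr\big[f(S)>(V_0+2\xi)Td\big]\le e^{-\Omega(k^2)}.$$
There are at most $(Nk+1)^k$ sets $S$, and $N\le2^{ck}$. So for small $c$, with probability $1-o(1)$, every set of at most $k$ decoys has value at most $(V_0+2\xi)Td$.

**Step 5: the algorithm misses the planted items.** Fix the algorithm's random bits, and let $\mathcal M_t$ be its memory after round $t$. Call the batch that updates the chains the *guide*. In the true experiment the guide is batch $J_t$. In a null experiment the guide is a fresh batch that is never shown, and $J_t$ is drawn but not used.

Compare the laws of the sequence of triples ($\mathcal M_t$, $J_t$, guide of round $t$) in the two experiments. Given the earlier triples, the batches $B_1,\dots,B_N$ of round $t$ are independent. The relative entropy of the true conditional law of the next triple, with respect to the null one, is therefore
$$\frac1N\sum_{i=1}^NI(\mathcal M_t;B_i)\le\frac{H(\mathcal M_t)}N\le c,$$
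where $I$ is mutual information and $H$ is entropy. By the chain rule and Pinsker's inequality, the two laws are within total variation distance $\sqrt{Tc}$.

In the null experiment the indices $J_t$ are independent of the output. So the output meets one of the batches $J_t$ with probability at most $k/N\le1/k$. In the true experiment, the output therefore consists of decoys with probability at least $1-1/k-\sqrt{Tc}$. With Steps 3 and 4,
$$\mathbb E\frac{f(S)}{\mathrm{OPT}_k}\le\frac{V_0+2\xi}{V_1-\xi}+\sqrt{Tc}+o(1).$$

**Step 6: precision and the optimum.** Every coordinate is a Gaussian of variance $O(1/d)$. For small $c$, all coordinates thus lie in $[-1,1]$ with probability $1-o(1)$. Rounding them to multiples of $k^{-2}$ changes each $f(S)$ with $|S|\le k$ by $o(1)$. An algorithm that reads the rounded stream is a special case of one that reads the original, so Step 5 still applies.

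On the events of Steps 3 and 4, subadditivity of $f$ gives $\mathrm{OPT}_k\le(V_0+V_1+3\xi)\,k/q+o(1)$. Conditioning on all these events changes the expected ratio by $o(1)$. Taking $\xi$ and $c$ small completes the proof. ∎

### Proof of Theorem 7

Apply Lemma 10 with $\beta=\beta^*$, $a=a^*$ and $q=1$. Lemma 2 gives $\tau=\beta(1-1/a)$, so $\delta=a-1$ and $\lambda=\ln a$. It also gives
$$\phi(y(a))+\tau=\beta\phi(1/a)+\beta(1-1/a)=\beta\lambda.$$
Hence $V_1=\beta^*V_0$. ∎

### Proof of Theorem 8

*The bound on $\alpha_0$.* Let $\beta=3/2$ and suppose $R\le1$. Apply Jensen's inequality to the integral in (7) with $n=4$, and let $z\downarrow1$. With the values in the table,
$$y(1+)\ge m_0+m_1+m_2+m_3+\frac{m_4^2}{m_4-m_5}>1.01.$$
This contradicts Lemma 1. So $R_{3/2}>1$, and $\alpha_0\ge2/3$.

*The algorithm.* Choose $\beta$ with $R_\beta>1$ and $1/\beta\ge\alpha_0-\varepsilon/2$, and put $\theta=\ln a_0$. Run Spectral Sieve with this $\beta$ and accuracy $\varepsilon/8$. For $j=k$, the proof of Theorem 5 invokes Lemma 3 only at prices below $\mathrm{OPT}_k/k\le\ln a_0$. The lemma applies at these prices, so the ratio is at least $1/\beta-\varepsilon/2\ge\alpha_0-\varepsilon$.

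*The lower bound.* If $\beta_0=1$ there is nothing to prove. Otherwise take $\beta<\beta_0$ close to $\beta_0$, so that $R_\beta\le1$, and take $a>1$ close to $1$. In Lemma 10 we have $q\lambda\le q\delta=aq\tau/\beta$. Hence $V_0/V_1\le a/\beta$, which can be made arbitrarily close to $\alpha_0$.

Neither $P$ nor $q\tau$ depends on $q$, so $V_0+V_1$ stays bounded as $q$ grows. For large $q$, the streams satisfy $\mathrm{OPT}_k\le\theta k$. ∎
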